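# Tight Bounds on the Number of Opponent Strategies for Approximately Safe Online Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Opponent-Limited Subgame Solving (OLSS) makes online search feasible in imperfect information games with very large information sets. It solves each information set separately, against a fixed portfolio of opponent strategies. Its known safety guarantee needs every undominated pure strategy in the portfolio, and Liu et al. (2023) asked how many strategies are really needed.

We determine this number for $\varepsilon$-safety in two-player zero-sum games with payoff range one, when the guarantee must hold for every solution with non-negative margins. Let $C$ bound the sum, over the root information sets, of the largest probability with which an opponent can reach them. One can take $C=B^D$ if the opponent makes at most $D$ decisions among $B$ actions. For small $\varepsilon$ and $C\ge\varepsilon^{-2}$, the worst-case number of mixed strategies is $\Theta(K\varepsilon^{-1}\log C)$ when the solver chooses among $K\ge2$ candidates. It is $\Theta(\varepsilon^{-(d+1)/2}\log C)$ when the solver chooses from a convex set of fixed dimension $d\ge2$. Neither bound depends on the size of an information set.

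For one-step search over $K$ candidates at every decision, portfolios tailored to the solver's earlier decisions have size polynomial in $K$, the depth, $\log B$ and $1/\varepsilon$. Our construction mixes each exploiting strategy into a random portfolio member with a heavy-tailed weight. Finding a smallest portfolio is NP-hard when $\varepsilon$ is part of the input.

## 1. Introduction

Strong agents for Imperfect Information Games (IIGs) compute a *blueprint* strategy offline and refine it by search during play. A refinement is *safe* if it is no more exploitable than the blueprint. Classical safe methods (Burch et al., 2014; Moravčík et al., 2016; Brown & Sandholm, 2017) solve a whole common-knowledge subgame. This is out of reach in dark chess or Mahjong.

Zhang & Sandholm (2021) restricted search to the current information set (infoset), and Liu et al. (2023) made this restriction safe. Since one Mahjong infoset still has about $10^{11}$ histories, Liu et al. also introduced OLSS, which confines the opponent to $N$ predefined strategies. Each strategy can be folded into a single-agent environment, so the cost of search scales with $N$.

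Their safety theorem, however, requires all undominated pure strategies, whose number can be exponential in the number of opponent infosets. Their Mahjong experiments use one or two. They left open how many strategies safety requires, and how to find a smallest good set.

In this paper, we first show that logarithmically many strategies suffice for $\varepsilon$-safety. The reason is that one mixed strategy can do the work of many pure ones, because Bayes' rule singles out different components of the mixture at different infosets. The same number of strategies preserves, up to $\varepsilon$, the improvement that OLSS certifies against an unrestricted opponent.

We then extend the guarantee to one-step search at every decision of the game. Finally, we prove that the subgame bounds are tight. We also show that they fail if the portfolio consists of pure strategies, or if the margins of different infosets are added together. Table 1 summarizes the results.

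| Setting | Number of opponent strategies | Reference |
|---|---|---|
| Exact safety | all undominated pure strategies suffice | Liu et al. (2023) |
| $K\ge2$ candidates per infoset | $\Theta(K\varepsilon^{-1}\log C)$ | Theorems 4.4, 6.1 |
| Convex sets of dimension $d\ge2$ | $\Theta_d(\varepsilon^{-(d+1)/2}\log C)$ | Theorems 4.5, 6.1 |
| One-step search at $H$ decisions, given solver | $O(KH\varepsilon^{-1}(D\log B+\log\frac{2H}{\varepsilon}))$ per decision | Theorem 5.1 |
| Pure strategies only | $\Omega(C)$ | Section 4.2 |
| One summed margin for $n$ infosets | $\Omega(n)$, even for $C=1$ | Proposition 6.2 |

Table 1: Worst-case portfolio sizes. All rows but the first concern $\varepsilon$-safety for small $\varepsilon$. The $\Theta$ bounds assume $C\ge\varepsilon^{-2}$.

## 2. Notation

We consider finite two-player zero-sum games with perfect recall. Player $P_1$ searches and has blueprint $\sigma$. Its payoffs lie in an interval of length one, and $0<\varepsilon\le1$.

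Let $Y$ be the set of strategies of $P_2$ in sequence form (von Stengel, 1996), and let $Y_+=\{wy:w\ge0,\ y\in Y\}$. A mixture of members of $Y$ is again a single behavior strategy. A *portfolio* is a finite set $\mathcal P\subseteq Y$.

The payoff $u(\sigma,y)$ of $P_1$ is linear in $y$. Write $g(\sigma)=\min_yu(\sigma,y)$. The *exploitability* is $e(\sigma)=\max_{\sigma'}g(\sigma')-g(\sigma)$. A strategy $\sigma'$ is *$\varepsilon$-safe* if $e(\sigma')\le e(\sigma)+\varepsilon$.

For a history $h$, let $\pi^{\sigma,y}(h)$ be its reach probability and $u^{\sigma,y}(h)$ the expected payoff of $P_1$ from $h$. Let $I_2(h)$ be the infoset of $P_2$ containing $h$. The counterfactual value of $P_2$ at $I_2$ is $v_2^{\sigma,y}(I_2)$, and its counterfactual best response value is $CBV^\sigma(I_2)$.

Let $S$ be a union of disjoint common-knowledge subgames, with $P_1$ acting at their roots. Let $\mathcal I$ be the set of root infosets of $P_1$. At $I\in\mathcal I$, the solver selects a sequence-form strategy $x_I$ for the *order-1 subgame*, the set of trees rooted in $I$. It selects from a set $X_I$ that contains the blueprint. These choices, with $\sigma$ used elsewhere, define the refined strategy $\sigma'$.

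We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. Constants in $O_d$, $\Omega_d$ and $\Theta_d$ depend only on $d$.

## 3. Previous Subgame Solving

### 3.1. Opponent-Limited Subgame Solving

Liu et al. (2023) define the *internal gift* $R^y(I_2)=CBV^\sigma(I_2)-v_2^{\sigma,y}(I_2)\in[0,1]$. Set

$$p_I(y)=\sum_{h\in I}\pi^{\sigma,y}(h),\qquad m_I(x,y)=\sum_{h\in I}\pi^{\sigma,y}(h)\Big[u^{x,y}(h)-u^{\sigma,y}(h)+R^y(I_2(h))\Big].\tag{1}$$

The ratio $m_I/p_I$ is the margin in their Eq. (11). Their algorithm OLSS-II solves, independently at each $I$,

$$\max_{x\in X_I}\ \min_{y\in\mathcal P:\,p_I(y)>0}\ \frac{m_I(x,y)}{p_I(y)}.\tag{2}$$

Their OLSS-I lets the opponent re-optimize inside the subgame, which can only lower the margins. The blueprint has non-negative margin against every $y$. Hence both algorithms return choices with non-negative margins on $\mathcal P$, and this is the property on which their safety proof rests.

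**Definition 3.1.** A portfolio $\mathcal P$ is *$\varepsilon$-safe* if $\sigma'$ is $\varepsilon$-safe whenever $m_I(x_I,y)\ge0$ for all $I\in\mathcal I$ and $y\in\mathcal P$.

Such a portfolio can be fixed offline. Subject to its constraints, the online solver may break ties arbitrarily, stop early, or exploit any model of the current opponent.

### 3.2. Related Techniques

Brown et al. (2018) introduced opponent portfolios at a depth limit. Their guarantee also uses all pure strategies. In practice they grow a portfolio by adding best responses, as in the double oracle method (McMahan et al., 2003).

Later work on large games takes other routes. Zhang & Sandholm (2026) use a knowledge-limited search that has no general safety guarantee. Sokota et al. (2024) and Kubíček et al. (2026) use regularization to limit how far search moves from the blueprint. None of these works bounds the portfolio size needed by OLSS.

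Our update rule borrows from precision sampling (Andoni et al., 2011), a streaming technique that scales items by heavy-tailed random numbers and hashes them into buckets. Here the items are chosen adaptively, after the buckets are seen, and we analyze the process with a potential function. Our geometric argument adapts the convex approximation method of Dudley (1974) and Bronshtein & Ivanov (1975). Our lower bound uses the classical truncation proof of a tail-sum estimate of the kind studied by Spitzer (1956).

## 4. Safe Opponent-Limited Subgame Solving

In this section, we first isolate the properties of the margin that we need. We then explain why adding best responses one at a time is inefficient, and give our construction. All omitted proofs are in Appendix A.

### 4.1. Revisiting the Opponent-Limited Margin

**Lemma 4.1.** *The functions $p_I$ and $m_I(x,\cdot)$ in (1) are linear, and $m_I$ is affine in $x$. For all choices $(x_I)$ and all $y\in Y$,*

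$$u(\sigma',y)\ge g(\sigma)+\sum_Im_I(x_I,y).$$

Call any finite family $(p_I,X_I,m_I)$ a *margin system* if $p_I$ and $m_I(x,\cdot)$ are linear on $Y_+$ and, on $Y$,

$$p_I\ge0,\qquad\sum_Ip_I\le1,\qquad-p_I\le m_I(x,\cdot)\le2p_I.$$

Equation (1) defines one. Throughout, $C\ge1$ is an upper bound on the *coverage*

$$\sum_I\max_{y\in Y}p_I(y).$$

This quantity is known as coverability in reinforcement learning (Xie et al., 2023).

For (1) we may take $C=|\mathcal I|$. If $P_2$ acts at most $D$ times, with at most $B$ actions each time, we may also take $C=B^D$. Indeed, every $y\in Y$ is coordinatewise at most $B^D$ times the uniform strategy, and $p_I$ has non-negative coefficients. This second bound does not involve the number of chance outcomes.

To treat safety and improvement together, fix *targets* $\tau_I\in[-1,2]$.

**Definition 4.2.** A choice $x\in X_I$ is *$\mathcal P$-feasible* if $m_I(x,y)\ge\tau_Ip_I(y)$ for all $y\in\mathcal P$. The portfolio is an *$\varepsilon$-certificate* if all $\mathcal P$-feasible choices $(x_I)$ satisfy

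$$\sum_I\big[m_I(x_I,y)-\tau_Ip_I(y)\big]\ge-\varepsilon\qquad\text{for every }y\in Y.\tag{3}$$

By Lemma 4.1, an $\varepsilon$-certificate for zero targets is $\varepsilon$-safe.

### 4.2. Revisiting Best Responses: Why Are Pure Strategies Not Enough?

Suppose $P_2$ secretly picks $b\in[C]$ and chance flips a hidden fair coin. On heads $P_1$ sees $b$. On tails it sees a uniformly random symbol. The blueprint pays $0$. The only alternative pays $-2/3$ on heads and $1/3$ on tails.

A pure strategy $b$ rules out the alternative only at symbol $b$. If a pure portfolio omits $b$, the solver may deviate at that symbol alone, and it then loses at least $1/6$ against $b$. So $C$ pure strategies are needed when $\varepsilon<1/6$.

The uniform mixture alone rules out every deviation in this example. In general, a dangerous component must outweigh the rest of its mixture at the infosets where it matters. The necessary weight varies between infosets, so we draw it at random across all scales.

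### 4.3. Mixing Exploiters with Heavy-Tailed Weights

For $K\ge1$ and $0<\eta\le1$, set

$$J=\Big\lceil\log_2\frac{18C}{\eta}\Big\rceil,\qquad L=1+\frac J2,\qquad N=\Big\lceil\frac{96KL}{\eta}\Big\rceil,\qquad T=\Big\lceil\frac{CN}{L}\Big\rceil.\tag{4}$$

We keep $N$ *slots* $z_1,\dots,z_N\in Y_+$, initially zero. The portfolio consists of the nonzero slots, normalized to lie in $Y$. To *insert* a strategy $y$:

1. Pick $n\in[N]$ uniformly at random.
2. Independently, let $G$ be the number of tails before the first head in fair coin flips. Set $w=2^{\min(G,J)}$.
3. Replace $z_n$ by $z_n+wy$.

A *test* at $I$ is a function $a:Y_+\to\mathbb R$ such that

$$a(wz)=wa(z)\quad(w\ge0),\qquad|a(z+z')-a(z)|\le p_I(z').\tag{5}$$

The main example is the scaled loss of one candidate. A test is *open* if $a(y)\le0$ for all $y\in\mathcal P$. Given finitely many tests at each infoset, define

$$\operatorname{harm}(\mathcal P,y)=\sum_I\max\big(\{0\}\cup\{a(y):a\text{ is an open test at }I\}\big).$$

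**Lemma 4.3.** *Suppose there are at most $K$ tests at each infoset. Insert $y_1,\dots,y_T\in Y$, each chosen with knowledge of all earlier random draws. Let $\mathcal P_t$ be the portfolio just before $y_t$ is inserted. Then*

$$\mathbb E\Big[\frac1T\sum_{t=1}^T\operatorname{harm}(\mathcal P_t,y_t)\Big]\le\eta.$$

*Consequently, some portfolio of size at most $N$ has $\operatorname{harm}(\mathcal P,y)\le\eta$ for all $y\in Y$.*

An insertion may undo the effect of earlier ones. The proof shows that this damage is proportional to $\mathbb E[w]/N=L/N$, while the chance of dominating a slot is of the right order at every scale.

Insertion never looks at the tests. This gives a simple procedure for a given *solver*, meaning any map from portfolios to feasible choices.

**Algorithm 1.** Use (4) with $\eta=\varepsilon/16$, and repeat:

1. Run the solver on the current portfolio to obtain $(x_I)$.
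2. Find $y\in Y$ minimizing the left side of (3). This is one best-response computation.
3. If the minimum is at least $-\varepsilon$, return the portfolio. Otherwise insert $y$.

**Theorem 4.4.** *Consider a margin system in which each $X_I$ has a subset of at most $K$ points with the following property: for every $x\in X_I$, some $x'$ in the subset satisfies $|m_I(x,y)-m_I(x',y)|\le\frac\varepsilon4p_I(y)$ for all $y$. This holds in particular if $|X_I|\le K$. Then, for any targets:*

*(i) There is an $\varepsilon$-certificate of size $O(K\varepsilon^{-1}\log(2C/\varepsilon))$.*

*(ii) For any solver, Algorithm 1 stops within $O(CK/\varepsilon)$ rounds with probability at least $1/2$. It returns a portfolio within the same size bound, on which that solver's output satisfies (3).*

With $K=2$, the two candidates can be the blueprint and the output of an arbitrary fixed search method. Accepting that output only where its margins are non-negative makes the method $\varepsilon$-safe, using $O(\varepsilon^{-1}\log(2C/\varepsilon))$ opponent strategies.

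For a convex set of dimension $d$, a net gives $K\le(1+24/\varepsilon)^d$. A construction in phases halves the resulting exponent of $1/\varepsilon$.

**Theorem 4.5.** *Let $d\ge2$. Consider a margin system in which each $X_I$ is compact and convex, of dimension at most $d$, and $m_I$ is affine in $x$. Suppose each $X_I$ contains a point that meets its target against all $y\in Y$. Then there is an $\varepsilon$-certificate of size*

$$O_d\big(\varepsilon^{-(d+1)/2}\log(2C/\varepsilon)\big).$$

These theorems also preserve improvement. Let $\tau_I^*\in[0,2]$ be the value of (2) when the opponent may use all of $Y$, with $\tau_I^*=0$ if $I$ is unreachable. Restricting the opponent cannot lower a max-min value. So exact OLSS-I and OLSS-II solutions meet these targets on every portfolio, and Lemma 4.1 gives the following.

**Corollary 4.6.** *Let the sets $X_I$ have at most $K$ points, or be compact and convex of dimension at most $d$. There is a portfolio of the size in Theorem 4.4 or 4.5, respectively, on which every exact OLSS-I or OLSS-II solution satisfies*

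$$u(\sigma',y)\ge g(\sigma)+\sum_I\tau_I^*p_I(y)-\varepsilon\qquad\text{for all }y\in Y.$$

*In particular, if $\Gamma=\min_y\sum_I\tau^*_Ip_I(y)>0$, then taking $\varepsilon=\Gamma/2$ gives $e(\sigma')\le e(\sigma)-\Gamma/2$.*

Inexact margins are covered as well. If the solver only ensures normalized margins of at least $-\delta\ge-1$, a certificate for the targets $\tau_I=-\delta$ gives $(\varepsilon+\delta)$-safety.

## 5. Search at Every Decision

In their Mahjong experiments, Liu et al. optimize the current action, roll out the blueprint afterwards, and omit gifts. We now analyze an idealized form of this search, with exact rollout values, applied at every decision.

Suppose $P_1$ acts at most $H$ times. *Layer $j$* consists of the infosets where it makes its $j$-th decision. Now $X_I$ is a set of action distributions at $I$ that contains $\sigma(I)$.

We also allow a *gift schedule*. This is a family of linear functions $r_I$ with non-negative coefficients, one for each infoset of $P_1$, such that $\sum_Ir_I(y)\le u(\sigma,y)-g(\sigma)$ on $Y$. Omitting gifts means $r_I=0$.

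At $I$ in layer $j$, the solver must choose $\sigma'(I)\in X_I$ so that

$$\sum_{h\in I}\pi^{\sigma',y}(h)\sum_a\big(\sigma'(I,a)-\sigma(I,a)\big)u^{\sigma,y}(ha)+r_I(y)\ge0\qquad\text{for all }y\in\mathcal P_j.\tag{6}$$

The reach probabilities in (6) involve only earlier layers. The blueprint's action distribution always satisfies (6).

**Theorem 5.1.** *Suppose $P_2$ acts at most $D$ times, with at most $B$ actions each time, and $|X_I|\le K$. One can choose each $\mathcal P_j$, as a function of $\sigma'$ on the layers before $j$, with*

$$|\mathcal P_j|=O\Big(\frac{KH}{\varepsilon}\Big(D\log B+\log\frac{2H}{\varepsilon}\Big)\Big),$$

*so that every $\sigma'$ satisfying (6) at all infosets is $\varepsilon$-safe. Without gifts, $u(\sigma',y)\ge u(\sigma,y)-\varepsilon$ for every $y\in Y$.*

*If $X_I$ instead contains all distributions over at most $A\ge3$ actions, the same holds with $KH/\varepsilon$ replaced by $O_A((H/\varepsilon)^{A/2})$.*

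All infosets of a layer share one portfolio, however many of them there are.

## 6. Lower Bounds and Examples

We now show that Theorems 4.4(i) and 4.5 are tight.

**Theorem 6.1.** *Let $C\ge\varepsilon^{-2}$ be an integer. In each case below, there are a game, an equilibrium blueprint for both players, and a common-knowledge subgame of coverage at most $C$ with the stated property.*

*(i) For $K\ge1$ and $\varepsilon\le1/32$: there are $K+1$ candidates per infoset, and every $\varepsilon$-safe portfolio has more than $K\lfloor\log_2(\varepsilon C)\rfloor/(320\varepsilon)$ strategies.*

*(ii) For $d\ge2$ and $\varepsilon\le1/(64d)$: each $X_I$ consists of all distributions over $d+1$ actions, and every $\varepsilon$-safe portfolio has $\Omega_d(\varepsilon^{-(d+1)/2}\log C)$ strategies.*

*If a portfolio below these bounds contains the opponent's blueprint, then some choice of exact maximizers of (2) is not $\varepsilon$-safe.*

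In these games, $P_1$ sees a list that may contain the opponent's secret. The list has one of about $\log C$ possible lengths. Summed over the lengths and the candidates, the fraction of lists on which any one mixture detects danger is only $O_d(\varepsilon)$.

The theorem concerns the requirement in Definition 3.1. It does not apply to a solver designed together with its portfolio. For example, a regularized best response to the opponent's half of a slightly regularized equilibrium is nearly optimal.

Liu et al. also formulate OLSS for a common-knowledge subgame, in their Eq. (10). That version has only one constraint per strategy, on the summed margin. Perhaps surprisingly, it can need far more strategies.

**Proposition 6.2.** *For every $n$, there is a common-knowledge subgame with $n$ root infosets, two actions at each, and coverage $1$, with the following property. For every portfolio of size at most $n/2$, some mixed choices satisfy $\sum_Im_I(x_I,y)\ge0$ on the portfolio and have $e(\sigma')\ge e(\sigma)+1/8$.*

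Finally, the smallest portfolio for a given game is hard to find.

**Proposition 6.3.** *Given an explicit game with $n$ root infosets and two candidates at each, and given $\varepsilon$, it is NP-hard to approximate the minimum size of an $\varepsilon$-safe portfolio within a factor $n^{1-\delta}$, for any fixed $\delta>0$.*

## 7. Conclusions and Future Work

We determined, for small $\varepsilon$ and $C\ge\varepsilon^{-2}$, how many opponent strategies are needed in the worst case for non-negative order-1 margins to imply $\varepsilon$-safety. The number is linear in the number of candidates, logarithmic in the coverage, and independent of infoset size. One-step search over finitely many candidates needs only polynomially many strategies per decision.

These results bound the number of strategies, and three questions remain. First, Algorithm 1 may need $O(CK/\varepsilon)$ offline rounds, which is polynomial in the size of an explicit game but can be exponential in its depth. Which games allow fewer? Second, we do not bound the size of the environment models, and we report no experiments. Can the mixtures be learned compactly? Third, is the factor $H$ in Theorem 5.1 necessary?

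## A. Proofs

### A.1. Proof for Lemma 4.1

The quantities $\pi^{\sigma,y}(h)$ and $\pi^{\sigma,y}(h)u^{x,y}(h)$ are linear in $y$, and the latter is affine in $x$. Let $\pi_2^y(I_2)$ be the contribution of $P_2$ to reaching $I_2$, which is a coordinate of $y$. The belief of $P_2$ at $I_2$ does not depend on $y$. Hence $\pi^y_2(I_2)R^y(I_2)$ is linear in $y$, and so is the gift term in (1).

Let $\hat y$ follow $y$ outside $S$ and play a counterfactual best response to $\sigma$ inside $S$. Sum (1) over $I$. The payoff differences add up to $u(\sigma',y)-u(\sigma,y)$. The gifts add up to $u(\sigma,y)-u(\sigma,\hat y)$. Therefore

$$\sum_Im_I(x_I,y)=u(\sigma',y)-u(\sigma,\hat y)\le u(\sigma',y)-g(\sigma).\qquad\square$$

### A.2. Proof for Lemma 4.3

The random weight satisfies

$$\mathbb E[w]=L,\qquad\Pr(w\ge v)\ge\frac1{2v}\quad\text{for }1\le v\le2^J.\tag{7}$$

Let $z^t_n$ be slot $n$ before insertion $t$. Fix $I$ and put $\bar p_I=\max_Yp_I$. By (5), $|a(z)|\le p_I(z)$ for every test at $I$, so we may assume $\bar p_I>0$. Define

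$$\theta_{I,t}=\bar p_I+\frac1N\sum_np_I(z^t_n).$$

This is non-decreasing in $t$, and

$$\mathbb E\,\theta_{I,T+1}=\bar p_I+\frac LN\,\mathbb E\sum_{t\le T}p_I(y_t).\tag{8}$$

Fix a test $a$ at $I$ and define the potential

$$\phi_t=\min\Big\{\theta_{I,t},\ \max_na(z^t_n)_+\Big\}.$$

Let $E_t$ be the event that $a$ is open at time $t$ and $a(y_t)\ge3\theta_{I,t}/2^J$. We claim that, conditionally on the past and on $y_t$,

$$\mathbb E[\phi_{t+1}-\phi_t]\ge\frac{a(y_t)}{12}\mathbf 1_{E_t}-\frac LNp_I(y_t).\tag{9}$$

*Case 1: $E_t$ fails.* Fix a slot that maximizes $a(z_n^t)$. It is selected with probability $1/N$. Its value then falls by at most $wp_I(y_t)$, by (5). Since $\theta_{I,t}$ does not decrease, the expected fall in $\phi$ is at most $Lp_I(y_t)/N$.

*Case 2: $E_t$ holds.* Then $\phi_t=0$. By Markov's inequality, at least half of the slots have $p_I(z^t_n)\le2\theta_{I,t}$.

Put $v=3\theta_{I,t}/a(y_t)$. We have $v\ge1$ because $a(y_t)\le\bar p_I\le\theta_{I,t}$, and $v\le2^J$ by the definition of $E_t$. By (7), with probability at least $1/(4v)$ one of these slots is selected and $w\ge v$. In that event, (5) gives

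$$a(z^t_n+wy_t)\ge wa(y_t)-p_I(z^t_n)\ge\theta_{I,t},$$

so $\phi_{t+1}\ge\theta_{I,t}$. Since $\phi_{t+1}\ge0$ always, its expectation is at least $\theta_{I,t}/(4v)=a(y_t)/12$. This proves (9).

Now sum (9) over $t$. Using $\phi_1=0$, $\phi_{T+1}\le\theta_{I,T+1}$ and (8), we obtain

$$\mathbb E\sum_ta(y_t)\mathbf 1_{E_t}\le24\,\mathbb E\,\theta_{I,T+1}.$$

The contribution of $I$ to $\operatorname{harm}(\mathcal P_t,y_t)$ is at most $3\theta_{I,T+1}/2^J$ plus the sum of $a(y_t)\mathbf 1_{E_t}$ over the tests at $I$. Also, (8) gives $\sum_I\mathbb E\,\theta_{I,T+1}\le C+LT/N$. Thus

$$\mathbb E\sum_t\operatorname{harm}(\mathcal P_t,y_t)\le\Big(24K+\frac{3T}{2^J}\Big)\Big(C+\frac{LT}N\Big).$$

By (4), $C\le LT/N\le2C$. So the last factor is at most both $2LT/N$ and $3C$. Dividing by $T$ gives the bound

$$\frac{48KL}N+\frac{9C}{2^J}\le\eta.$$

Finally, suppose every portfolio of size at most $N$ admitted a strategy with harm greater than $\eta$. Inserting such a strategy in every round would contradict the bound just proved. $\square$

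### A.3. Proof for Theorem 4.4

Take $\eta=\varepsilon/16$. For each point $x'$ of the given subset of $X_I$, define

$$a_{x'}(z)=\tfrac14\Big[\big(\tau_I-\tfrac\varepsilon4\big)p_I(z)-m_I(x',z)\Big].$$

This function is linear and at most $p_I(z)$ in absolute value, so it is a test.

Let $x_I$ be $\mathcal P$-feasible, and let $x'$ approximate it. Then $a_{x'}$ is open. Moreover, for all $y\in Y$,

$$\tau_Ip_I(y)-m_I(x_I,y)\le4a_{x'}(y)+\tfrac\varepsilon2p_I(y).$$

Summing over $I$ gives

$$\sum_I\big[\tau_Ip_I(y)-m_I(x_I,y)\big]\le4\operatorname{harm}(\mathcal P,y)+\tfrac\varepsilon2.\tag{10}$$

Part (i) follows from (10) and the last statement of Lemma 4.3.

For part (ii), continue with arbitrary insertions after the algorithm stops. By (10), every round in which it fails to stop has harm greater than $\varepsilon/8=2\eta$. By Lemma 4.3 and Markov's inequality, all of the first $T$ rounds fail with probability at most $1/2$. By (4), $T=O(CK/\varepsilon)$. $\square$

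### A.4. Proof for Theorem 4.5

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. Let $Q\subseteq d\mathbb B$ be compact and convex, and let $0<\lambda\le1$. A *shallow cut* is a pair $(\ell,x)$, with $\ell$ affine and $x\in Q$, such that

$$|\nabla\ell|\le1,\qquad\min_Q\ell\le0,\qquad\lambda\le\ell(x)\le\max_Q\ell\le\tfrac54\lambda.$$

**Lemma A.1.** *For $d\ge2$, the shallow cuts can be partitioned into $O_d(\lambda^{-(d-1)/2})$ classes so that $\ell'(x)\ge\lambda/4$ whenever $(\ell,x)$ and $(\ell',x')$ are in the same class.*

*Proof.* Put $\nu=\nabla\ell/|\nabla\ell|$ and $\delta=\lambda/|\nabla\ell|$. Then $\delta\in[\lambda,2d]$, because $\ell$ varies by at least $\lambda$ on $Q$.

Classify the cut first by the number $\Delta=2^i\lambda$ with $\Delta\le\delta<2\Delta$. Then classify it by the cube containing $x+\nu$, in a fixed grid of cubes of diameter $\sqrt\Delta$. Shallowness gives

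$$\langle\nu,x-q\rangle\ge-\delta/4\ge-\Delta/2\qquad\text{for all }q\in Q.\tag{11}$$

For two cuts in one class,

$$\langle\nu-\nu',x-x'\rangle\le\tfrac14\big|(x+\nu)-(x'+\nu')\big|^2\le\Delta/4.$$

Therefore

$$\frac{\ell'(x)}{|\nabla\ell'|}\ge\delta'+\langle\nu,x-x'\rangle-\langle\nu-\nu',x-x'\rangle\ge\delta'-\tfrac34\Delta\ge\frac{\delta'}4,$$

which says that $\ell'(x)\ge\lambda/4$.

It remains to count the classes. By (11), the distance from $x+\nu$ to $Q$ lies in $[1-\Delta/2,1]$. For $\Delta\le1/16$, every occupied cube therefore lies in the shell of points whose distance to $Q$ is in $[1-2\sqrt\Delta,\,1+\sqrt\Delta]$.

By Steiner's formula (Schneider, 2014), $\operatorname{vol}(Q+r\mathbb B)$ is a polynomial in $r$ of degree $d$ with non-negative coefficients. These are $O_d(1)$ because $Q\subseteq d\mathbb B$. So the shell has volume $O_d(\sqrt\Delta)$ and contains $O_d(\Delta^{-(d-1)/2})$ cubes.

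The scales $\Delta>1/16$ contribute $O_d(1)$ classes in total. Summing the geometric series over $\Delta$ completes the proof. $\square$

*Proof of Theorem 4.5.* John's theorem (Schneider, 2014) gives affine coordinates in which $X_I$ contains the unit ball of its affine hull and lies in the concentric ball of radius $d$. We regard this hull as a subspace of $\mathbb R^d$, and extend affine functions to be constant in the orthogonal directions. Write $\|\cdot\|$ for the supremum norm on $X_I$. Then $\|\ell\|\le1$ implies $|\nabla\ell|\le1$.

For $z\in Y_+$, define the affine function

$$F_I(z)=\tfrac13\big[\tau_Ip_I(z)-m_I(\cdot,z)\big].$$

It is linear in $z$, and $\|F_I(z)\|\le p_I(z)$. When $p_I(y)>0$, put $\ell_{I,y}=F_I(y)/p_I(y)$.

Let $\lambda_j=(4/5)^j$, and let $f$ be the least integer with $\lambda_f\le\varepsilon/6$. Set

$$\eta_j=\frac{\varepsilon}{1800}\Big(\frac{\lambda_f}{\lambda_j}\Big)^{1/4},\qquad\text{so that}\quad\sum_{j=1}^f\eta_j\le\frac\varepsilon{90}.$$

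We build portfolios $\emptyset=\mathcal P_0\subseteq\dots\subseteq\mathcal P_f$. Let $Q_I^j$ be the set of $\mathcal P_j$-feasible choices, and let $M^j_I(y)=\max_{Q^j_I}\ell_{I,y}$. Each $Q_I^j$ is compact and convex. By hypothesis, it contains a point at which every $\ell_{I,y}$ is non-positive.

*Phase $j$.* Apply Lemma A.1 to $Q_I^{j-1}$ and $\lambda_j$. For each class, let $\Lambda$ be the set of functions that occur in it and have norm at most $1$. If $\Lambda$ is non-empty, define

$$a_\Lambda(z)=\frac13\Big[\frac{\lambda_j}4p_I(z)-\inf_{\ell\in\Lambda}\big\|F_I(z)-p_I(z)\ell\big\|\Big].$$

This function is positively homogeneous. Adding $z'$ to $z$ changes it by at most $\frac13(\frac14+2)p_I(z')$. So it is a test.

Apply Lemma 4.3 to these tests with accuracy $\eta_j$. Add the resulting strategies to $\mathcal P_{j-1}$ to obtain $\mathcal P_j$.

*Effect of phase $j$.* Fix $y\in Y$. Let $\mathcal E_j$ be the set of infosets with

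$$p_I(y)>0,\qquad M_I^{j-1}(y)\le\lambda_{j-1},\qquad M_I^j(y)>\lambda_j.$$

For $I\in\mathcal E_j$, choose $x\in Q^j_I$ with $\ell_{I,y}(x)>\lambda_j$. Then $(\ell_{I,y},x)$ is a shallow cut of $Q_I^{j-1}$. The test of its class has $a_\Lambda(y)=\lambda_jp_I(y)/12$.

This test is open. Otherwise some $y'$ added in phase $j$ would satisfy $p_I(y')>0$ and $\|\ell_{I,y'}-\ell'\|<\lambda_j/4$ for some $\ell'\in\Lambda$. Lemma A.1 would then give $\ell_{I,y'}(x)>0$, contradicting $x\in Q_I^j$. Hence

$$\lambda_j\sum_{I\in\mathcal E_j}p_I(y)\le12\eta_j.$$

*Accuracy.* Consider an infoset with $p_I(y)>0$. We have $M^0_I(y)\le\lambda_0=1$. So either $M^f_I(y)\le\lambda_f$, or $I$ lies in some $\mathcal E_j$. In the latter case $M_I^f(y)\le\lambda_{j-1}=\frac54\lambda_j$. Thus all $\mathcal P_f$-feasible choices satisfy

$$\sum_I\big[\tau_Ip_I(y)-m_I(x_I,y)\big]\le3\Big(\lambda_f+15\sum_j\eta_j\Big)\le\varepsilon.$$

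*Size.* Since $\lambda_f=\Theta(\varepsilon)$, the number of strategies added in phase $j$ is

$$O_d\Big(\frac{\lambda_j^{-(d-1)/2}}{\eta_j}\log\frac{2C}{\eta_j}\Big)=O_d\Big(\varepsilon^{-(d+1)/2}\log\frac{2C}\varepsilon\Big)\cdot\Big(\frac{\lambda_f}{\lambda_j}\Big)^{\frac{d-1}2-\frac14}.$$

The last exponent is positive for $d\ge2$, so the sum over $j$ is a convergent geometric series. $\square$

### A.5. Proof for Theorem 5.1

Fix $\sigma'$ on the layers before $j$. For $I$ in layer $j$, let $m_I(x,y)$ be half the left side of (6), with $x$ in place of $\sigma'(I)$. Let

$$p_I(y)=\frac12\Big(\sum_{h\in I}\pi^{\sigma',y}(h)+r_I(y)\Big).$$

A play meets a layer at most once, and $\sum_Ir_I\le1$. So $\sum_Ip_I\le1$. Also $|m_I|\le p_I$. This is therefore a margin system.

Each $p_I$ has non-negative coefficients, so the argument in Section 4.1 allows $C=B^D$. Let $\mathcal P_j$ be an $\varepsilon/(2H)$-certificate for zero targets. Its size is given by Theorem 4.4, or by Theorem 4.5 with $d=A-1$.

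We finish with the usual performance-difference argument (Kakade & Langford, 2002). Let $\sigma^j$ follow $\sigma'$ through layer $j$ and $\sigma$ afterwards. For every $y\in Y$,

$$u(\sigma^j,y)-u(\sigma^{j-1},y)+\sum_{I\text{ in layer }j}r_I(y)=2\sum_{I\text{ in layer }j}m_I(\sigma'(I),y)\ge-\frac\varepsilon H.$$

Summing over $j$ gives

$$u(\sigma',y)\ge u(\sigma,y)-\sum_Ir_I(y)-\varepsilon\ge g(\sigma)-\varepsilon.$$

Both conclusions follow. $\square$

### A.6. Proof for Theorem 6.1

**Lemma A.2.** *If $Z,Z_1,Z_2,\dots$ are i.i.d. and non-negative, with mean $\mu\le1/2$, then*

$$\sum_{n\in\{2,4,8,\dots\}}\Pr(Z_1+\dots+Z_n>n)\le10\mu.$$

*Proof.* The sum of the variables $Z_i\mathbf 1_{Z_i\le n}$ has mean at most $n/2$ and variance at most $n\,\mathbb E[Z^2\mathbf 1_{Z\le n}]$. By a union bound and Chebyshev's inequality, the term for $n$ is at most

$$n\Pr(Z>n)+\frac4n\,\mathbb E[Z^2\mathbf 1_{Z\le n}].$$

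Over powers of two, $\sum_{n<Z}n\le2Z$ and $\sum_{n\ge Z}Z^2/n\le2Z$. So the total is at most $2\mu+8\mu$. $\square$

*The game.* Let $q=\lfloor\log_2(\varepsilon C)\rfloor$. Since $\varepsilon C\ge\sqrt C$, we have $q=\Omega(\log C)$. Take $\rho=1/2$ in case (i) and $\rho=1/(4d)$ in case (ii). Set $\gamma=8\varepsilon/\rho\le1/2$. Play proceeds as follows.

1. $P_2$ secretly picks $(k,b)\in[K]\times[C]$.
2. Chance picks $n$ uniformly from $\{2,4,\dots,2^q\}$, a uniform word $s\in[C]^n$, and a hidden fair coin. On heads it overwrites a uniformly random position of $s$ with $b$.
3. $P_1$ sees $s$ and chooses an action. The subgame begins here.
4. $P_2$, having observed nothing new, either *exits* for payoff $0$ or *plays*.

Every word can occur with every $(k,b)$, so this is one common-knowledge subgame. Its coverage is at most $\sum_s\sum_b\Pr(s\mid b)=C$. It remains to specify the payoffs when $P_2$ plays.

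*Case (i).* The actions are $0,\dots,K$. Action $0$ is the blueprint and pays $0$. Action $j\ge1$ pays $\rho$ on tails. On heads it pays $-\rho\gamma$ if $j=k$, and $0$ otherwise. Let $x_j$ be action $j$, and let $\hat x_0,\dots,\hat x_K$ all be action $0$.

*Case (ii).* Identify the $d+1$ actions with the vertices of a regular simplex in $\mathbb R^d$, centered at the origin, with circumradius $1/2$. Its inradius is $2\rho$, so every point of norm at most $2\rho$ is a mixed action. The blueprint is the origin.

Choose unit vectors $v_0,\dots,v_K$ with $\langle v_0,v_j\rangle\le0$ and $\langle v_j,v_k\rangle\le1-\gamma$ for distinct $j,k\ge1$. A maximal $\sqrt{2\gamma}$-separated subset of a hemisphere gives $K=\Omega_d(\gamma^{-(d-1)/2})$.

The point $x$ pays $\rho-\langle v_k,x\rangle$ on heads and $\rho-\langle v_0,x\rangle$ on tails. Put $x_j=\rho(1+\gamma)v_j$ for $j\ge1$, and $\hat x_j=\rho v_j$ for $j\ge0$.

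*Common properties.* In both cases the payoff range is at most one and $g(\sigma)=0$. The opponent's blueprint always exits, so the two blueprints form an equilibrium.

At every root history, the gift equals the blueprint's expected payoff. Hence, by (1), $m_s(x,y)$ is the expectation of the payoff times the indicator that the word is $s$. When $P_2$ plays, direct substitution gives:

- (a) For $j\ge1$, $x_j$ pays between $\rho$ and $3\rho$ on tails. On heads it pays $-\rho\gamma$ if $j=k$, and at least $0$ otherwise.
- (b) Each $\hat x_j$ always pays between $0$ and $3\rho$, so its margins are non-negative. Moreover, $\hat x_0$ pays $0$ on tails, and $\hat x_k$ pays $0$ on heads.

*One strategy blocks little.* Say that $y$ *blocks* $(j,s)$ if $m_s(x_j,y)<0$. Let $y(j,b)$ be the probability that $P_2$ picks $(j,b)$ and plays, and let $W=\sum_{j,b}y(j,b)$. If $W=0$, then $y$ blocks nothing, so assume $W>0$.

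For a word of length $n$,

$$\Pr(s,\text{tails}\mid b)=\frac1{2qC^n},\qquad\Pr(s,\text{heads}\mid b)=\frac1{2qC^n}\cdot\frac Cn\cdot\#\{i:s_i=b\}.$$

So (a) gives

$$m_s(x_j,y)\ge\frac{\rho W}{2qC^n}\Big[1-\frac1n\sum_{i=1}^nZ^j(s_i)\Big],\qquad\text{where }Z^j(b)=\frac{\gamma C\,y(j,b)}W.$$

For a uniform symbol, the means of $Z^1,\dots,Z^K$ add up to $\gamma\le1/2$. Draw $j\in[K]$, the length $n$, and then $s\in[C]^n$ uniformly. By Lemma A.2,

$$\Pr\big(y\text{ blocks }(j,s)\big)\le\frac{10\gamma}{Kq}.$$

Suppose that $|\mathcal P|\le Kq/(20\gamma)$. Then $(j,s)$ is blocked by some member of $\mathcal P$ with probability at most $1/2$.

*An unsafe solution.* Overwriting one position of a uniform word with a uniform symbol leaves the word uniform. By averaging, there is therefore a pair $(k,b)$ for which, given $b$ and heads, $(k,s)$ is unblocked with probability at least $1/2$. Fix this pair, and define $\sigma'$ as follows:

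- If $s$ does not contain $b$, play $\hat x_0$.
- If $s$ contains $b$ and $(k,s)$ is unblocked, play $x_k$.
- Otherwise, play $\hat x_k$.

All margins on $\mathcal P$ are non-negative.

Let $P_2$ pick $(k,b)$ and play. On heads the word contains $b$, so heads contributes at most $-\rho\gamma/4=-2\varepsilon$ to the payoff. On tails the word contains $b$ with probability at most $2^q/C\le\varepsilon$, so tails contributes at most $3\rho\varepsilon/2\le3\varepsilon/4$. Thus $g(\sigma')<-\varepsilon$, and $\mathcal P$ is not $\varepsilon$-safe.

Every $\varepsilon$-safe portfolio therefore has size greater than

$$\frac{Kq}{20\gamma}=\frac{\rho Kq}{160\varepsilon}.$$

This gives both (i) and (ii).

Finally, the opponent's blueprint reaches every word and gives every choice margin $0$. If it belongs to $\mathcal P$, the value of (2) is $0$. All the choices above are then exact maximizers. $\square$

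### A.7. Proof for Proposition 6.2

Chance shows $P_1$ a uniform index $i\in[n]$. With probability $1/2$, $P_2$ also sees $i$, and they play matching pennies for $\pm1/2$. Otherwise $P_2$ sees nothing and the payoff is $0$. Player $P_1$ does not know which case occurred. This is one common-knowledge subgame, and its coverage is $1$.

Describe the mixed actions by biases $x,y\in[-1,1]^n$. The payoff is $\langle x,y\rangle/(4n)$. Take the blueprint $x=0$. The gifts vanish, and the summed margin equals the payoff.

Let $x$ be a vertex of the non-empty polytope

$$\{x\in[-1,1]^n:\langle x,y\rangle=0\text{ for all }y\in\mathcal P\}.$$

At least $n-|\mathcal P|\ge n/2$ of its coordinates are $\pm1$. Its exploitability is therefore $\|x\|_1/(4n)\ge1/8$, while the blueprint's is $0$. $\square$

### A.8. Proof for Proposition 6.3

Take a graph with $n$ vertices. Player $P_2$ secretly picks a vertex $b$. Chance shows $P_1$ an independent uniform vertex $v$. The blueprint pays $0$. The alternative pays $-1/2$ if $b=v$, pays $1/2$ if $b$ is adjacent to $v$, and pays $0$ otherwise. Set $\varepsilon=1/(4n)$.

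A strategy $y$ rules out the alternative at $v$ exactly when $y_v>\sum_{b\sim v}y_b$. Deviating at $v$ alone loses $1/(2n)$ against $b=v$. So a portfolio is $\varepsilon$-safe exactly when it rules out the alternative at every vertex.

The vertices ruled out by one strategy form an independent set. Conversely, the uniform distribution on an independent set rules out all of its vertices. The minimum portfolio size therefore equals the chromatic number. Approximating the chromatic number within $n^{1-\delta}$ is NP-hard for every fixed $\delta>0$ (Zuckerman, 2007). $\square$
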